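# Bahadur–Kiefer Rates for Quantile Surfaces of Low Dimensional Laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under regularity conditions that do not require a density, the empirical quantile surfaces of a law $P$ on $\mathbb R^d$ have a Bahadur–Kiefer remainder of order $n^{-1/4}$, up to logarithms. We show how far this extends to low dimensional laws. Let $d\ge3$, let the levels fill $[1/2,\alpha^+]$, and assume only that the projected distribution functions are continuous and strictly increasing at these levels. If $\alpha^+>(d-1)/(2d-3)$ and $P$ charges a set of Hausdorff dimension $s\in[1,2]$, then the exponent of the remainder is at most $(s-1)/4$. This value is attained by a law with $s$-dimensional support. In $\mathbb R^3$ the threshold $2/3$ cannot be lowered: below it, a mixture with a component of dimension at most $3/2+\varepsilon$ can keep the full rate. For every $d\ge3$, a component of dimension at most $1+\varepsilon$ can be hidden in the same way if $\alpha^+$ is close enough to $1/2$. A component of dimension one excludes every polynomial rate, whatever $\alpha^+>1/2$.

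## 1. Introduction

### 1.1 Short presentation

The quantile surface of level $\alpha$ of a law $P$ on $\mathbb R^d$ records the $\alpha$-quantile of the projection of $P$ in each direction. Ahidar-Coutrix and Berthet [2] proved that, under regularity conditions on these projections, the fluctuations of the empirical surfaces are approximated by the half-space empirical process at the rate of Bahadur [5] and Kiefer [9, 10],
$$b_n=n^{-1/4}(\log n)^{1/2}(\log\log n)^{1/4}.$$
The approximation is uniform over all directions and over a compact range $\Delta\subset[1/2,1)$ of levels, and its order does not depend on $d$. Their conditions were designed to accommodate mixtures and laws concentrated on low dimensional structures. We ask how low this dimension can be.

For $d\ge3$ the answer depends on $\Delta$. Put
$$\alpha_d=\frac{d-1}{2d-3},\qquad\text{so that}\quad\alpha_3=\tfrac23,\quad\alpha_4=\tfrac35,\quad\alpha_d\to\tfrac12 .$$
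Suppose that $\Delta=[1/2,\alpha^+]$ with $\alpha^+>\alpha_d$, and that the minimal continuity assumptions of [2] hold. We prove that a remainder of order $n^{-\beta}$, with $0<\beta\le1/4$, forces $P$ to vanish on every set of dimension less than $1+4\beta$. This bound is optimal. On such a range, no weakening of the regularity conditions can extend the rate $b_n$ below dimension two.

The restriction on $\Delta$ cannot be dropped. On short ranges starting at the median, we build laws that charge sets of dimension close to one and still have infinitely differentiable directional quantiles. In $\mathbb R^3$ an arithmetic example shows that the barrier appears exactly at $2/3$.

Section 2 gives the definitions and Section 3 states the results. Section 4 contains the proofs, apart from two geometric lemmas proved in the appendix.

### 1.2 Earlier work

The closest work after [2] is by Ahidar-Coutrix [1]. When the error of an empirical quantile is measured by its probability content, [1] obtains the rate $b_n$ for every law that charges no hyperplane. It also gives exact constants for a class of laws with a density. For the location of the quantile, which is our subject, [1] assumes a Taylor condition of order $3/2$ on the projected distribution functions and observes that this order cannot be lowered in general. These conditions are expressed through the projections. We relate the rate to the dimension of $P$ itself, with a lower bound that applies to each individual law.

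Several of our tools come from other fields.

- The exchange between dimension and Sobolev regularity of projections goes back to Kaufman [8]; see also Peres and Schlag [13].
- The principle that limited tomographic data control a measure only in certain directions is due to Quinto [14]. Ayoush and Wojciechowski [4] bound the dimension of a measure whose singular directions avoid a subspace.
- Lemma 5.1 adapts the equipartition argument of Bukh, Matoušek and Nivasch [6] to flats through a prescribed point.
- The proof of Theorem 3.2 follows the martingale method by which Peres and Rams [12] and Shmerkin and Suomala [15] obtain singular measures with Hölder projections.
- The hidden components are classical Riesz products. Their arithmetic in $\mathbb R^3$ is akin to Falconer's lattice examples [7].

### 1.3 A visibility principle

Quantile surfaces only involve hyperplanes that split the mass in proportions allowed by $\Delta$. Call a direction *visible at $x$* if the hyperplane through $x$ normal to it is of this kind. A fast rate makes $P$ regular near $x$ in the visible directions, and says nothing about the others.

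If $\alpha^+>\alpha_d$, a topological argument shows that a whole great circle is visible at every point, and this bounds the dimension. Otherwise the visible directions may form a narrow winding band. The frequencies of a very singular measure can then be placed on both sides of that band.

## 2. From quantile surfaces to exponents

### 2.1 Directional quantiles

Let $X,X_1,X_2,\dots$ be independent with law $P$, and let $P_n$ be the empirical measure. For $u$ in the unit sphere $\mathbb S_{d-1}$ and $0<\alpha<1$, write
$$F_u(t)=\mathbb P(\langle X,u\rangle\le t),\qquad Y(u,\alpha)=\inf\{t:F_u(t)\ge\alpha\}.$$
Define $Y_n$ in the same way from $P_n$. The quantile surface seen from $O$ is $\{O+(Y(u,\alpha)-\langle O,u\rangle)u:u\in\mathbb S_{d-1}\}$. Its estimation error in direction $u$ is $(Y_n-Y)(u,\alpha)\,u$, whatever $O$. Put
$$H(u,\alpha)=\{x:\langle x,u\rangle\le Y(u,\alpha)\},\qquad\mathbb E_n(u,\alpha)=\sqrt n\,(P_n-P)(H(u,\alpha)).$$
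Throughout, $\Delta=[\alpha^-,\alpha^+]$ with $1/2\le\alpha^-<\alpha^+<1$, and $\|\cdot\|$ is the supremum norm on $\mathbb S_{d-1}\times\Delta$.

**Basic assumptions.** The following conditions come from [2]. Our lower bound uses only the first.

**(A0)** For every $u$, the function $F_u$ is strictly increasing on $[Y(u,\alpha^-),Y(u,\alpha^+)]$, and $P(\partial H(u,\alpha))=0$ for $\alpha\in\Delta$.

**(A1)** Each $F_u$ has a continuous derivative $f_u$ at the points of this interval, and $h(u,\alpha)=f_u(Y(u,\alpha))$ lies between two positive constants.

Under (A1), let
$$\rho(\gamma)=\sup_{u}\ \sup_{\alpha\in\Delta}\ \sup_{|t|<\gamma}\big|F_u(Y(u,\alpha)+t)-\alpha-h(u,\alpha)t\big|.$$

**(A2)** $\rho(\gamma)=o\big(\gamma/\sqrt{\log\log(1/\gamma)}\big)$ as $\gamma\to0$.

**(A3)** $\rho(\gamma)=o\big(\gamma^{3/2}\sqrt{\log(1/\gamma)/\log\log(1/\gamma)}\big)$ as $\gamma\to0$.

For a deterministic weight $g:\mathbb S_{d-1}\times\Delta\to(0,\infty)$, define the remainder
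$$R_n^g=g\sqrt n\,(Y_n-Y)+\mathbb E_n .$$

**Proposition 2.1** ([2], Theorems 3.2 and 3.3, Remark 4.1). *Under (A1) and (A2), $\sqrt n(Y_n-Y)$ converges weakly to a Gaussian process for the supremum norm. Moreover, for some constant $c$,*
$$\|R_n^h\|=O\Big(b_n+\sqrt n\,\rho\big(c\sqrt{(\log\log n)/n}\big)\Big)\quad a.s.$$
*If (A3) also holds, then $\|R_n^h\|=O(b_n)$ a.s.*

### 2.2 Exponent and dimension

Since $h$ need not exist under (A0), we allow any weight. We also ask for less than a bound on the supremum.

**Definition 2.1.** For $0<\beta\le1/4$, property $(\mathrm{BK}_\beta)$ holds if, for some weight $g$,
$$\lim_{C\to\infty}\ \limsup_{n\to\infty}\ \sup_{u\in\mathbb S_{d-1},\,\alpha\in\Delta}\mathbb P\big(|R^g_n(u,\alpha)|>Cn^{-\beta}\big)=0 .$$
The *exponent* $\beta(P,\Delta)$ is the supremum of these $\beta$, and is $0$ if there are none.

We stop at $1/4$ because this is the exact exponent for a single quantile of a uniform sample [9]. The dimension of a law is its lower Hausdorff dimension,
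$$\dim P=\inf\{\dim_HA:\ A\text{ Borel},\ P(A)>0\}.$$

**Definition 2.2.** The law $P$ is *smooth on $\Delta$* if $(u,t)\mapsto F_u(t)$ is $C^\infty$, with positive derivative in $t$, on an open set containing all the points $(u,Y(u,\alpha))$ with $\alpha\in\Delta$.

For such a law, the implicit function theorem shows that $Y$ and $h$ are $C^\infty$ near $\mathbb S_{d-1}\times\Delta$. By compactness, (A0) and (A1) hold and $\rho(\gamma)=O(\gamma^2)$. Hence $\|R_n^h\|=O(b_n)$ a.s. and $\beta(P,\Delta)=1/4$.

The uniform law on a circle in $\mathbb R^2$ is smooth on every $\Delta$, because its projections are arcsine laws. There is thus no general barrier above dimension one in the plane, and we take $d\ge3$.

## 3. Results

### 3.1 The main result

**Theorem 3.1 (Dimension barrier).** *Let $d\ge3$ and $\Delta=[1/2,\alpha^+]$ with $1/2<\alpha^+<1$. Assume (A0) and $\beta(P,\Delta)>0$.*

*(i) $P$ vanishes on every Borel set of Hausdorff dimension at most one.*

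*(ii) If $\alpha^+>\alpha_d$, then*
$$\dim P\ \ge\ 1+4\,\beta(P,\Delta).$$

By (i), an arbitrarily small mass on a rectifiable curve excludes every polynomial rate. Suppose now that (A0) holds on a range as in (ii), and that $P$ charges a set of dimension $s\in[1,2)$. Then $n^\beta\|R_n^g\|$ is not bounded in probability, for any weight $g$ and any $\beta>(s-1)/4$. In particular, on such a range (A1) and (A3) imply $\dim P\ge2$.

The same barrier applies to uniform normal approximation of the directional quantiles; see Remark 4.1.

### 3.2 Optimality of the exponent

**Theorem 3.2 (Extremal laws).** *Let $d\ge3$ and $1\le s\le2$, and let $\Delta$ be any range. There is a law $P$ with $\dim P=s$, whose support is compact with Hausdorff and box dimension $s$, which satisfies (A1) and*
$$\rho(\gamma)=O\big(\gamma^{(s+1)/2}/\log(1/\gamma)\big).$$
*It obeys the uniform central limit theorem. Almost surely, $\|R_n^h\|=o(n^{-(s-1)/4})$ if $s<2$, and $\|R_n^h\|=O(b_n)$ if $s=2$.*

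In every ambient dimension $d\ge3$, the central limit theorem of [2] therefore reaches supports of dimension one, and the rate $b_n$ reaches supports of dimension two.

### 3.3 The role of the range of levels

**Theorem 3.3 (Hidden components).**

*(i) Let $d=3$, $1/2<\alpha^+<2/3$ and $s>3/2$. There is a law, smooth on $[1/2,\alpha^+]$, with $\dim P\le s$.*

*(ii) Let $d\ge3$ and $s>1$. There are $\alpha^+>1/2$ and a law, smooth on $[1/2,\alpha^+]$, with $\dim P\le s$.*

*(iii) Let $d\ge3$ and $\alpha^->1/2$. There is a law carried by finitely many lines which is smooth on $\Delta$.*

**Corollary 3.1.** *For $d\ge3$, the largest exponent among laws satisfying (A0) and $\dim P\le s$ takes the following values.*

| Range of levels | Dimension | Largest exponent |
|---|---|---|
| $\alpha^-=1/2$, $\alpha^+>\alpha_d$ | $1\le s\le2$ | $(s-1)/4$ |
| $\alpha^-=1/2$, $\alpha^+<2/3$, $d=3$ | $s>3/2$ | $1/4$ |
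| $\alpha^-=1/2$, $\alpha^+$ close enough to $1/2$ given $s,d$ | $s>1$ | $1/4$ |
| $\alpha^-=1/2$, any $\alpha^+$ | $s=1$ | $0$ |
| $\alpha^->1/2$ | $s\ge1$ | $1/4$ |

The laws in Theorem 3.3(i) and (ii) are mixtures in which only one component is low dimensional. We do not settle the boundary case $\alpha^+=\alpha_d$, nor whether $\alpha_d$ is the best threshold for $d\ge4$.

## 4. Proofs

We write $\widehat\mu(\xi)=\int e^{-i\langle\xi,x\rangle}d\mu(x)$. The positive constants $c$ and $C$ may change from line to line.

### 4.1 Preliminary to the proof of the main theorem

In this subsection $\Delta=[1/2,\alpha^+]$ and (A0) holds. Put
$$I=(1-\alpha^+,\alpha^+),\qquad J_u=\{t:F_u(t)\in I\}.$$
Applying (A0) to $u$ and to $-u$ shows that the median of $F_u$ is unique, that
$$J_u=\big(-Y(-u,\alpha^+),\,Y(u,\alpha^+)\big)=-J_{-u},$$
and that $F_u$ is a homeomorphism from $J_u$ onto $I$. For $\alpha\in I$ we have $Y(-u,1-\alpha)=-Y(u,\alpha)$. Moreover $Y(\cdot,\alpha)$ is continuous, because weak convergence implies convergence of unique quantiles.

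It follows that $\{(u,t):t\in J_u\}$ is open. The set of directions visible at $x$,
$$V_x=\{u\in\mathbb S_{d-1}:\langle x,u\rangle\in J_u\},$$
is therefore open and symmetric.

**Lemma 4.1.** *Assume $(\mathrm{BK}_\beta)$ and put $r=2\beta$. Then $F_u$ has a derivative $f_u$ on $J_u$. Uniformly in $u$ and in $t,t'\in J_u$,*
$$c\le f_u(t)\le C,\qquad|f_u(t)-f_u(t')|\le C|t-t'|^r .$$

*Proof.* All constants below are independent of $u$ and $\alpha$.

**Step I.** Fix $u$ and write $q=Y(u,\cdot)$. Represent $\langle X_i,u\rangle$ as $q(U_i)$, with $U_i$ independent and uniform on $(0,1)$. Let $\alpha\in[1/2,\alpha^+)$ and $k=\lceil n\alpha\rceil$, and let $T$ be the $k$-th smallest of $U_1,\dots,U_n$. Then
$$Y_n(u,\alpha)=q(T),\qquad\sqrt n\,\mathbb E_n(u,\alpha)=\#\{i\le n:U_i\le\alpha\}-n\alpha .$$
The variables $\mathbb V_n=\sqrt n(T-\alpha)$ are tight, uniformly in $\alpha$. Given $T$, the number of $U_i$ strictly between $T$ and $\alpha$ is binomial. Its mean is $(n-k)(\alpha-T)/(1-T)$ if $T<\alpha$, and $(k-1)(T-\alpha)/T$ otherwise. When $\mathbb V_n$ is bounded, this mean is $n|T-\alpha|+O(1)$. Chebyshev's inequality gives
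$$\mathbb V_n+\mathbb E_n(u,\alpha)=O_{\mathbb P}(n^{-1/4}).\tag{4.1}$$

Put $\gamma=n^{-1/2}$. The density of $T$ at $z$ is $n\,\mathbb P(\mathrm{Bin}(n-1,z)=k-1)$. By Stirling's formula it is at least $c/\gamma$ for $|z-\alpha|\le2\gamma$ and large $n$. Combine this with (4.1) and $(\mathrm{BK}_\beta)$, and write $g(\alpha)=g(u,\alpha)$. For some $C$ and all large $n$, the inequality
$$\big|g(\alpha)\big(q(z)-q(\alpha)\big)-(z-\alpha)\big|\le C\gamma^{1+r}\tag{4.2}$$
then holds for all $z\in[\alpha-2\gamma,\alpha+2\gamma]$ outside a set of measure at most $\gamma/4$.

For $\alpha\in(1-\alpha^+,1/2)$ put $g(\alpha)=g(-u,1-\alpha)$. Since $Y(-u,1-z)=-q(z)$ for all but countably many $z$, the same statement holds for every $\alpha\in I$.

**Step II.** Let $\alpha\ne\alpha'$ be close points of $I$, and take $n=\lfloor|\alpha-\alpha'|^{-2}\rfloor$. Then $\gamma/2\le|\alpha-\alpha'|\le\gamma$. The inequalities (4.2) for $\alpha$ and $\alpha'$ both hold on a subset of $[\alpha-\gamma,\alpha+\gamma]$ of measure at least $3\gamma/2$. Choose $z,z'$ in this subset with $z-z'\ge\gamma$.

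By subtraction, both $g(\alpha)(q(z)-q(z'))$ and $g(\alpha')(q(z)-q(z'))$ equal $(z-z')(1+O(\gamma^r))$. Hence
$$g(\alpha)/g(\alpha')=1+O(|\alpha-\alpha'|^r).$$
Multiply (4.2) for $\alpha'$ by this ratio and subtract it from (4.2) for $\alpha$. This yields
$$g(\alpha)\big(q(\alpha')-q(\alpha)\big)=\alpha'-\alpha+O(|\alpha-\alpha'|^{1+r}).$$
Thus $q'=1/g$ on $I$, and $\log g$ is $r$-Hölder on $I$, uniformly in $u$.

Finally, fix $\alpha_0\in(1/2,\alpha^+)$. The integral $\int_{1/2}^{\alpha_0}1/g=Y(u,\alpha_0)-Y(u,1/2)$ is a positive continuous function of $u$. Since $\log g$ has bounded oscillation, $g$ lies between two positive constants. The lemma follows from $f_u=g\circ F_u$. ∎

**Remark 4.1.** Let $0<\beta\le1/4$. Suppose that the Kolmogorov distance between the law of $g\sqrt n(Y_n-Y)(u,\alpha)$ and $\mathcal N(0,\alpha(1-\alpha))$ is $O(n^{-\beta})$, uniformly in $(u,\alpha)$. Then $(\mathrm{BK}_\beta)$ holds, so Theorem 3.1 applies.

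Indeed, this variable is $G(\mathbb V_n)$ for a nondecreasing function $G$. Therefore
$$\mathbb P\big(G(\mathbb V_n)<G(z)\big)\le\mathbb P(\mathbb V_n\le z)\le\mathbb P\big(G(\mathbb V_n)\le G(z)\big).$$
For bounded $z$, the binomial Berry–Esseen bound puts the middle term within $O(n^{-1/2})$ of the same normal distribution function. Hence $G(z)=z+O(n^{-\beta})$ for bounded $z$, and (4.1) gives the claim.

**Lemma 4.2.** *Assume $(\mathrm{BK}_\beta)$. Let $x\in\mathbb R^d$ and let $W\subset V_x$ be compact. There is a nonnegative $\phi\in C_c^\infty(\mathbb R^d)$ with $\phi(x)>0$ such that $\mu=\phi P$ satisfies*
$$\int_{\xi/|\xi|\in W}|\widehat\mu(\xi)|^2|\xi|^{\sigma-d}\,d\xi<\infty\qquad\text{for all }0<\sigma<1+4\beta .\tag{4.3}$$

*Proof.* Translate so that $x=0$. Choose a smooth function $a:\mathbb S_{d-1}\to[0,1]$ with support in $V_0$, equal to $1$ near $W$. By compactness there is $\eta>0$ with $[-3\eta,3\eta]\subset J_u$ for all $u$ in the support of $a$. Choose $\chi\in C_c^\infty(-3\eta,3\eta)$ equal to $1$ on $[-2\eta,2\eta]$, and take $\phi$ supported in the open ball $B(0,\eta)$.

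For $\xi=\tau u$ with $\tau>0$, split $\widehat P=A_1+A_2+A_3$, where
$$A_1(\xi)=a(u)\int e^{-i\tau t}\chi(t)f_u(t)\,dt,\qquad A_2(\xi)=a(u)\int e^{-i\tau t}(1-\chi(t))\,dF_u(t),$$
and $A_3(\xi)=(1-a(u))\widehat P(\xi)$. These functions are bounded, and $\widehat\mu=(2\pi)^{-d}\sum_j\widehat\phi*A_j$. Only large $\xi$ matter in (4.3).

By Lemma 4.1, the functions $\chi f_u$, for $u$ in the support of $a$, are bounded in $C^{2\beta}$ and have a common compact support. They are therefore bounded in the Sobolev space $H^{(\sigma-1)/2}(\mathbb R)$. Polar coordinates give
$$\int|A_1(\xi)|^2(1+|\xi|)^{\sigma-d}\,d\xi<\infty .$$
Convolution with the Schwartz function $\widehat\phi$ preserves this weighted $L^2$ space.

The inverse Fourier transform of $A_2(\xi)e^{-\varepsilon|\xi|}$ at $y$ is
$$\frac{(d-1)!}{(2\pi)^d}\int_{\mathbb S_{d-1}}a(u)\int\frac{1-\chi(t)}{\big(\varepsilon-i(\langle y,u\rangle-t)\big)^d}\,dF_u(t)\,du .$$
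If $|y|<\eta$ and $\chi(t)\neq1$, then $|\langle y,u\rangle-t|\ge\eta$. Letting $\varepsilon\to0$ shows that the inverse transform of $A_2$ is smooth on $B(0,\eta)$. So $\widehat\phi*A_2$ is a Schwartz function.

Finally, if $\xi/|\xi|\in W$, then $\xi$ is at distance at least $c|\xi|$ from the support of $A_3$. Hence $\widehat\phi*A_3$ decreases rapidly on the cone over $W$. ∎

### 4.2 Proof of Theorem 3.1

Fix $\beta$ such that $(\mathrm{BK}_\beta)$ holds, and fix $x\in\mathbb R^d$. We use the energy $I_\sigma$ and the facts (T1) and (T2) recalled in Section 5.2.

**Proof of (ii).** Lemma 5.1 gives a two dimensional subspace $\Lambda$ such that
$$F_u(\langle x,u\rangle)\ge1-\alpha_d>1-\alpha^+$$
for every unit vector $u\in\Lambda$. Thus $\langle x,u\rangle$ lies strictly to the right of the left endpoint of $J_u$. The same holds for $-u$, so $u\in V_x$.

Apply Lemma 4.2 with $W$ a compact neighbourhood of $\Lambda\cap\mathbb S_{d-1}$ inside $V_x$. Let $0<\sigma<1+4\beta$, so that $\sigma<2$. The average of Lebesgue measure on a uniformly random two dimensional subspace is $c|\xi|^{2-d}d\xi$. The subspaces whose unit circle lies in $W$ have positive probability. By (4.3) and Fubini's theorem, one of them, say $\Lambda'$, satisfies
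$$\int_{\Lambda'}|\widehat\mu(\xi)|^2|\xi|^{\sigma-2}\,d\xi<\infty .$$
By (T1), the projection of $\mu$ on $\Lambda'$ has finite $\sigma$-energy. Projections do not increase distances, so $I_\sigma(\mu)<\infty$.

By (T2), the restriction of $P$ to the neighbourhood $\{\phi>0\}$ of $x$ vanishes on sets of dimension less than $\sigma$. Countably many such neighbourhoods cover $\mathbb R^d$. Hence $\dim P\ge1+4\beta$.

**Proof of (i).** The function $u\mapsto Y(u,1/2)-\langle x,u\rangle$ is continuous and odd. Its zero set is therefore a compact symmetric subset of $V_x$ that meets every great circle. Choose a smooth even function $b\ge0$ on $\mathbb S_{d-1}$, positive on this zero set, with support $W\subset V_x$.

For $0<\sigma<d$, let $k_\sigma$ be the inverse Fourier transform of $b(\xi/|\xi|)|\xi|^{\sigma-d}$. A radial dyadic partition of unity gives
$$k_\sigma(y)=\sum_{j\in\mathbb Z}2^{j\sigma}m_\sigma(2^jy),$$
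where $m_\sigma$ is a real Schwartz function depending continuously on $\sigma$. So $k_\sigma$ is a locally integrable function, homogeneous of degree $-\sigma$, and $k_\sigma(y)$ is jointly continuous in $(\sigma,y)$ for $y\ne0$.

For $\sigma=1$, polar coordinates and Fourier inversion on lines give
$$k_1(y)=c\,|y|^{-1}\int_{\mathbb S_{d-1}\cap y^\perp}b .$$
This is positive, because $y^\perp$ contains a great circle when $d\ge3$. By continuity, $k_\sigma(y)\ge c|y|^{-\sigma}$ for some $\sigma\in(1,1+4\beta)$.

Let $\mu$ be given by Lemma 4.2, and let $\mu_\varepsilon$ be its convolution with a smooth probability density supported in $B(0,\varepsilon)$. By Parseval's formula,
$$c\,I_\sigma(\mu_\varepsilon)\le\iint k_\sigma(y-z)\,d\mu_\varepsilon(y)\,d\mu_\varepsilon(z)\le\int b(\xi/|\xi|)\,|\widehat\mu(\xi)|^2|\xi|^{\sigma-d}\,d\xi<\infty .$$
Energy is lower semicontinuous under weak convergence, so $I_\sigma(\mu)<\infty$. Since $\sigma>1$, (T2) and a countable covering finish the proof. ∎

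### 4.3 Proof of Theorem 3.2

Enlarging $\Delta$, we may assume that $\alpha^-=1/2$ and $\alpha^+>\alpha_d$. Put $r=(s-1)/2$.

**Step I. The tree.** Let $\zeta$ have a smooth radial density that is positive exactly on the open unit ball. Let $S=\sum_{j\ge1}2^{-j}\zeta_j$, with independent copies $\zeta_j$ of $\zeta$. The density $\psi$ of $\langle S,u\rangle$ is smooth, does not depend on $u$, and is positive exactly on $(-1,1)$.

We can therefore fix $t_0\in(0,1)$ and $\varepsilon\in(0,1/4)$ with the following property. Every probability density on $[-1,1]$ within uniform distance $4\varepsilon$ of $\psi$ is at least $\varepsilon$ on $[-t_0,t_0]$, and its quantiles with levels in $\Delta$ lie in $(-t_0,t_0)$.

Let $N_0=1$. For $k\ge1$, let $N_k$ be the least power of two exceeding $A2^{ks}k^5$, where $A\ge1$ is chosen below. Consider the tree in which each vertex of generation $k-1$ has $N_k/N_{k-1}$ children. Place the root at $0$. Place a vertex $w$ of generation $k$, with parent $w^-$, at
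$$x_w=x_{w^-}+2^{-k}\zeta_w,\qquad|\zeta_w|\le1 .$$
Let $\mu_k$ be the average, over generation $k$, of the laws of $x_w+2^{-k}S$. Its projected densities are
$$f_k(u,t)=\frac1{N_k}\sum_{|w|=k}2^k\psi\big(2^k(t-\langle x_w,u\rangle)\big).$$

**Step II. Choice of the points.** Put $D_k=f_k-f_{k-1}$ and $a_k=\varepsilon2^{-kr}k^{-2}$. We choose the generations successively so that
$$\|D_k\|_\infty\le2a_k,\qquad2^{-k}\|\partial_tD_k\|_\infty\le2a_k .\tag{4.4}$$
Suppose this has been done up to generation $k-1$. Then $\|f_{k-1}-\psi\|_\infty\le4\varepsilon$. Take the $\zeta_w$ of generation $k$ to be independent copies of $\zeta$.

Since $(\zeta+S)/2$ has the law of $S$ when $\zeta$ and $S$ are independent, $D_k(u,t)$ is a sum of $N_k$ independent centred variables, one for each $w$. The same is true of $2^{-k}\partial_tD_k(u,t)$. Each term is bounded by $C2^k/N_k$, and vanishes unless $|t-\langle x_{w^-},u\rangle|\le2^{1-k}$. The proportion of such vertices is at most
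$$\mu_{k-1}\{x:|t-\langle x,u\rangle|\le2^{2-k}\}\le2^{3-k}(\|\psi\|_\infty+1).$$
By Hoeffding's inequality, each of the two sums exceeds $a_k$ in absolute value with probability at most
$$2\exp(-c\,a_k^2N_k2^{-k})\le2\exp(-c\,\varepsilon^2Ak).$$

Both functions vanish for $|t|\ge1$ and are $C4^k$-Lipschitz in $(u,t)$. A net of $\mathbb S_{d-1}\times[-1,1]$ with mesh $a_k/(C4^k)$ needs at most $e^{C_\varepsilon k}$ points, where $C_\varepsilon$ depends on neither $A$ nor $k$. For $A$ large enough, a union bound shows that (4.4) has positive probability at every step. We fix a realization satisfying it.

**Step III. The limit.** The balls $\bar B(x_w,2^{-|w|})$ are nested along the tree. So $\mu_k$ converges weakly to a law $P$ whose support is covered by $N_k$ balls of radius $2^{-k}$, for each $k$. This support has upper box dimension at most $s$.

By (4.4), $f_k(u,\cdot)$ converges uniformly to the projected density $f_u$ of $P$, and $\|f_u-\psi\|_\infty\le4\varepsilon$. This gives (A1). For $|t-t'|\le\gamma\le1/2$,
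$$|f_u(t)-f_u(t')|\le C\gamma+\sum_{k\ge1}4a_k\min(1,2^k\gamma)\le\frac{C\gamma^r}{\log(1/\gamma)} .$$
The bound on $\rho$ follows. It implies (A2), and (A3) when $s=2$. Proposition 2.1 then gives the central limit theorem and the stated rates.

Finally, $\dim P\ge s$. For $s>1$ this is Theorem 3.1(ii), and for $s=1$ it follows from the boundedness of $f_u$. All the dimensions in the statement therefore equal $s$. ∎

### 4.4 Proof of Theorem 3.3

Let $K\ge3$ be an integer and let $v_1,\dots,v_p\in\mathbb R^d$. Put
$$\mathcal L=\{\ell\in\mathbb Z^p:0<|\ell|_\infty\le2K\},\qquad v(\ell)=\sum_i\ell_iv_i .$$
Suppose that, for some $\delta,B>0$,
$$4\delta\le|v(\ell)|\le B\qquad\text{for all }\ell\in\mathcal L,\tag{4.5}$$
and define
$$N=1+B/\delta,\qquad\Gamma=\big\{\xi/|\xi|:\ |\xi-v(\ell)|\le2\delta\text{ for some }\ell\in\mathcal L\big\}.\tag{4.6}$$
The set $\Gamma$ is a symmetric finite union of closed spherical caps.

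**Lemma 4.3.** *There is a compactly supported law $\nu$ with the following properties.*

*(a) The function $(u,t)\mapsto\nu\{x:\langle x,u\rangle\le t\}$ is $C^\infty$ on $(\mathbb S_{d-1}\setminus\Gamma)\times\mathbb R$.*

*(b) The law $\nu$ is carried by a Borel set of dimension at most $d-(1-\varepsilon_K)\,p\log K/\log N$. Here $\varepsilon_K$ depends only on $K$ and tends to $0$ as $K\to\infty$.*

*Proof.* **Step I.** Let $w$ be a positive Schwartz probability density with $\widehat w$ supported in $B(0,\delta)$. To obtain one, convolve a Gaussian with the square of a real Schwartz function whose spectrum lies in $B(0,\delta/2)$, and normalize. Put $\theta_{ij}(x)=N^j\langle v_i,x\rangle$ for $1\le i\le p$ and $j\ge0$.

If $\ell^0,\dots,\ell^{J-1}\in\mathcal L\cup\{0\}$ and $\ell^J\in\mathcal L$, then
$$\Big|\sum_{j\le J}N^jv(\ell^j)-N^Jv(\ell^J)\Big|\le\frac{BN^J}{N-1}=\delta N^J .\tag{4.7}$$
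In particular the sum has norm at least $3\delta$. This gives the following rule.

**(R)** A trigonometric polynomial in finitely many $\theta_{ij}$, of degree at most $2K$ in each, has integral against $w$ equal to its constant term.

Let $\mathcal F_K(\theta)=\sum_{|l|<K}(1-|l|/K)e^{il\theta}\ge0$ be the Fejér kernel. By (R),
$$\nu_J(dx)=w(x)\prod_{j<J}\prod_{i\le p}\mathcal F_K(\theta_{ij}(x))\,dx$$
is a probability measure. By (4.7), $\widehat\nu_{J+1}-\widehat\nu_J$ is supported in the balls $\bar B(N^Jv(\ell),2\delta N^J)$, $\ell\in\mathcal L$. These balls lie in the cone over $\Gamma$, at distance at least $2\delta N^J$ from the origin. By Lévy's continuity theorem, $\nu_J$ converges weakly to a law $\nu_\infty$, and
$$\widehat\nu_\infty=\widehat w\quad\text{outside the cone over }\Gamma .\tag{4.8}$$

Let $\nu=\chi\nu_\infty$, where $\chi\in C_c^\infty$ is nonnegative and $\int\chi\,d\nu_\infty=1$. Then $\widehat\nu=(2\pi)^{-d}\widehat\chi*\widehat\nu_\infty$ and $|\widehat\nu_\infty|\le1$. By (4.8), $\widehat\nu$ and all its derivatives decrease rapidly on the cone over any compact subset of $\mathbb S_{d-1}\setminus\Gamma$. Fourier inversion on lines shows that the projected densities are smooth in $(u,t)$ for $u\notin\Gamma$. Since $\nu$ has compact support, this proves (a).

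**Step II.** Put $L=\lfloor K/\log K\rfloor$ and $T_{ij}=\mathcal F_L(\theta_{ij})/L$, so that $0\le T_{ij}\le1$. By (R) and weak convergence, the $T_{ij}$ are uncorrelated under $\nu_\infty$, with common mean
$$\frac1L\sum_{|l|<L}\Big(1-\frac{|l|}L\Big)\Big(1-\frac{|l|}K\Big)\ge1-\frac LK .$$
Put
$$S_J=\sum_{j<J}\sum_{i\le p}T_{ij},\qquad E_J=\{x\in\operatorname{supp}\chi:\ S_J(x)\ge(1-2L/K)pJ\}.$$
By the strong law for bounded uncorrelated variables, $\nu$ is carried by $\bigcup_{J_0}\bigcap_{J\ge J_0}E_J$.

We have $(1+L)^T\le1+LT$ for $0\le T\le1$. So (R) gives
$$\int(1+L)^{S_J}w\,dx\le\int\prod_{j<J}\prod_{i\le p}\big(1+\mathcal F_L(\theta_{ij})\big)\,w\,dx=2^{pJ}.$$
The function $S_J$ is $CN^J$-Lipschitz, with $C$ independent of $J$, and $w$ is bounded below on compact sets. By Markov's inequality, the $N^{-J}$-neighbourhood of $E_J$ has volume at most $CK^{-(1-\varepsilon_K)pJ}$, where
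$$(1-\varepsilon_K)\log K=(1-2L/K)\log(1+L)-\log2 .$$
Thus $E_J$ is covered by $CN^{dJ}K^{-(1-\varepsilon_K)pJ}$ balls of radius $2N^{-J}$. This proves (b). ∎

**Lemma 4.4.** *Let $\nu$ and $\Gamma$ be as above, and let $1/2<\alpha^+<1$. Let $P_0$ be a law whose projected distribution functions $F^0_u(t)$ are $C^\infty$ in $(u,t)$, with positive derivative in $t$. Assume that*
$$|F_u^0(0)-1/2|>\alpha^+-1/2\qquad\text{for all }u\in\Gamma .\tag{4.9}$$
*Let $\nu^\eta$ be the image of $\nu$ under $x\mapsto\eta x$. For small $\eta>0$, the law $P=(1-\eta)P_0+\eta\nu^\eta$ is smooth on $[1/2,\alpha^+]$.*

*Proof.* Let $\nu$ be supported in $B(0,C)$. Outside the compact set $\Sigma=\Gamma\times[-C\eta,C\eta]$, the function $F_u(t)$ is $C^\infty$ with positive derivative in $t$. On $\Sigma$, both $F_u(t-)$ and $F_u(t)$ equal $F_u^0(0)+O(\eta)$, uniformly. By (4.9) and compactness, for small $\eta$ the interval $[F_u(t-),F_u(t)]$ misses $[1/2,\alpha^+]$ whenever $(u,t)\in\Sigma$. So no point $(u,Y(u,\alpha))$ with $\alpha\in[1/2,\alpha^+]$ belongs to $\Sigma$. ∎

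**Proof of (i).** Take $p=3$ and
$$v_1=(0,1,\sqrt2),\qquad v_2=(\sqrt2,0,1),\qquad v_3=(1,\sqrt2,0).$$
Then
$$v(\ell)=(\ell_3+\sqrt2\,\ell_2,\ \ell_1+\sqrt2\,\ell_3,\ \ell_2+\sqrt2\,\ell_1).$$
Let $\operatorname{med}(\xi)$ be the median of the three coordinates of $\xi$. For integers $(a,b)\ne(0,0)$ with $|a|,|b|\le2K$,
$$|a+\sqrt2\,b|=\frac{|a^2-2b^2|}{|a-\sqrt2\,b|}>\frac1{5K}.$$
If at least two of the $\ell_i$ are nonzero, every coordinate of $v(\ell)$ therefore exceeds $1/(5K)$ in absolute value. If only one is nonzero, two coordinates have the same sign and absolute value at least $1$. In both cases $|\operatorname{med}(v(\ell))|>1/(5K)$.

So (4.5) holds with $\delta=1/(20K)$ and $B=11K$, which gives $N=1+220K^2$. The bound in Lemma 4.3(b) tends to $3/2$. Fix $K$ so that it is at most $s$.

The function $\operatorname{med}$ is $1$-Lipschitz and homogeneous, so $|\operatorname{med}|\ge c>0$ on $\Gamma$. Let $e_1,e_2,e_3$ be the canonical basis, let $\Phi$ be the standard normal distribution function, and take
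$$P_0=\frac13\sum_{i=1}^3\mathcal N(e_i,\kappa^2\,\mathrm{Id}),\qquad\text{so that}\quad F_u^0(0)=\frac13\sum_{i=1}^3\Phi(-u_i/\kappa).$$
For $u\in\Gamma$, two coordinates of $u$ are at most $-c$, or two are at least $c$. Hence one of $F_u^0(0)$ and $1-F_u^0(0)$ is at least $\frac23\Phi(c/\kappa)$. Since $\alpha^+<2/3$, (4.9) holds for small $\kappa$. Lemma 4.4 gives the required law.

**Proof of (ii).** We may assume $s<2$. Apply Lemma 5.2 with $d-s<t<d-1$. For large $K$, the law $\nu$ of Lemma 4.3 is carried by a set of dimension at most $s$. Moreover, the antipodal map permutes the finitely many components of $\Gamma$ without fixing any of them.

Write $\Gamma$ as a disjoint union of compact sets $\Gamma_+$ and $-\Gamma_+$. The odd continuous function $\operatorname{dist}(u,-\Gamma_+)-\operatorname{dist}(u,\Gamma_+)$ does not vanish on $\Gamma$. By the Weierstrass theorem, some odd polynomial $\Pi$ does not vanish on $\Gamma$ either.

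Let $\varphi_d$ be the standard Gaussian density on $\mathbb R^d$. For a multi-index $a$ of odd length and a unit vector $u$,
$$\int_{\langle x,u\rangle\le0}\partial^a\varphi_d(x)\,dx=u^a\,\varphi_1^{(|a|-1)}(0),\qquad\varphi_1^{(|a|-1)}(0)\ne0 .$$
So $\Pi(u)$ is the integral over $\{\langle x,u\rangle\le0\}$ of a fixed odd Schwartz function. Multiplying this function by a sufficiently wide even cutoff gives an odd $G\in C_c^\infty$ whose half-space integrals still do not vanish for $u\in\Gamma$.

For small $\kappa>0$, $\varphi_d+\kappa G$ is a positive Schwartz probability density. The corresponding law $P_0$ satisfies $F_u^0(0)\ne1/2$ on $\Gamma$. By compactness, (4.9) holds for some $\alpha^+>1/2$, and Lemma 4.4 applies.

**Proof of (iii).** Take vectors $v_1,\dots,v_p$, with $p\ge d$, any $d$ of which are linearly independent. Let $X$ be a standard normal variable times an independent vector chosen uniformly among them. For $t>0$,
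$$F_u(t)=\frac1p\sum_{i=1}^p\Phi\big(t/|\langle v_i,u\rangle|\big),\qquad\text{with }\Phi(t/0)=1 .$$
The function $y\mapsto\Phi(1/|y|)$ is $C^\infty$ on $\mathbb R$. So $F_u(t)$ is $C^\infty$ on $\mathbb S_{d-1}\times(0,\infty)$, with positive derivative in $t$. For large $p$,
$$F_u(0)\le\frac12+\frac{d-1}{2p}<\alpha^- .$$
All quantiles with levels in $\Delta$ are then positive, and $P$ is smooth on $\Delta$. ∎

**Remark 4.2.** The construction in (ii) also disproves Conjecture 1.5 of [3] for $d\ge3$. That conjecture predicts dimension at least $d-1$ for a vector measure whose Fourier transform takes values in a smooth homogeneous line bundle that is nonconstant on every great circle.

Let $b\ge0$ be smooth on the sphere and vanish exactly on $\Gamma$. The bundle $u\mapsto\operatorname{span}(1,b(u)u)$ takes different values at $u$ and $-u$ whenever $u\notin\Gamma$, and no great circle lies in $\Gamma$. By (4.8), the vector measure $(\nu_\infty-w\,dx)\,(1,0)$ has its Fourier transform in this bundle. Yet it charges a set of dimension at most $s<2$.

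## 5. Appendix

### 5.1 Technical lemmas

**Lemma 5.1.** *Let $d\ge3$. For every law $P$ on $\mathbb R^d$ and every point $x$, there is a two dimensional subspace $\Lambda$ such that $\mathbb P(\langle X-x,u\rangle\le0)\ge1-\alpha_d$ for all $u\in\Lambda$.*

*Proof.* We adapt [6]. Take $x=0$. It suffices to treat the convolution of $P$ with a nondegenerate Gaussian. The general case follows by letting the variance tend to zero, extracting a convergent sequence of subspaces, and applying the portmanteau theorem to the closed half-line.

Put $q=2d-3$. For an orthonormal pair $(u,v)$, consider the polar angle of $(\langle X,u\rangle,\langle X,v\rangle)$. Its law has no atoms, has full support, and depends continuously on $(u,v)$. Let $\theta_1<\dots<\theta_{q-1}$ cut $(0,\pi)$ into $q$ arcs of equal probability. Let $\pi+\theta'_1<\dots<\pi+\theta'_{q-1}$ do the same for $(\pi,2\pi)$. Define the continuous functions
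$$w_0=\mathbb P(\langle X,v\rangle>0)-\tfrac12,\qquad w_i=\theta_i-\theta'_i\quad(1\le i\le q-1).$$

Replacing $u$ by $-u$ preserves $w_0$ and changes $w_i$ into $-w_{q-i}$. Replacing $v$ by $-v$ changes $w_0$ into $-w_0$ and $w_i$ into $w_{q-i}$. Consequently:

- the $d-2$ functions $w_i+w_{q-i}$, $1\le i\le d-2$, are odd in $u$ and even in $v$;
- the $d-1$ functions $w_0$ and $w_i-w_{q-i}$, $1\le i\le d-2$, are even in $u$ and odd in $v$.

Extend these functions to $\mathbb S_{d-1}\times\mathbb S_{d-1}$ with the same parities, by Tietze's theorem and averaging. Add the function $\langle u,v\rangle$, which is odd in both variables. Together they form a section of a sum of $2d-2$ line bundles over $\mathbb{RP}^{d-1}\times\mathbb{RP}^{d-1}$. In the cohomology ring $\mathbb F_2[a,b]/(a^d,b^d)$, the top Stiefel–Whitney class of this sum is
$$a^{d-2}b^{d-1}(a+b)=a^{d-1}b^{d-1}\ne0 .$$

By (T3) the section has a zero. At this zero $(u,v)$ is orthonormal and every $w_i$ vanishes. So $q$ lines through the origin cut $\Lambda=\operatorname{span}(u,v)$ into $2q$ sectors of equal projected probability. Every closed half-plane bounded by a line through the origin contains at least $q-1$ of them. Its probability is at least $(q-1)/(2q)=1-\alpha_d$. ∎

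**Lemma 5.2.** *Let $0<t<d-1$. There is $p$ such that, for all large $K$, one can choose $v_1,\dots,v_p$, $\delta$ and $B$ satisfying (4.5), for which $p\log K/\log N\ge t$ and no connected component of $\Gamma$ contains two antipodal points.*

*Proof.* Fix $t'\in(t,d-1)$ and an integer $j$ with $(d-1)(j-1)>jt'$. Then fix $p\ge j$ so large that
$$p\Big(\frac{(d-1)(j-1)}{t'}-j\Big)>2(d-1+j),\qquad\frac p{p/t'+2j+2}>t .\tag{5.1}$$
Put
$$B=K^2,\qquad\lambda=K^{-p/t'},\qquad D=K^j,\qquad\delta=\frac\lambda{200D^2}.$$
Then $N=1+200K^{p/t'+2j+2}$, so $p\log K/\log N\ge t$ for large $K$.

**Step I. Few frequencies lie near any line.** Let the $v_i$ be independent standard Gaussian vectors. Each $v(\ell)$, $\ell\in\mathcal L$, has density at most $1$, and $|\mathcal L|\lambda^d\le(5K)^p\lambda^d\to0$. Also $|v(\ell)|\le2K\sum_i|v_i|$. Hence, with probability tending to one,
$$\lambda\le|v(\ell)|\le B\qquad\text{for all }\ell\in\mathcal L .\tag{5.2}$$
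This implies (4.5).

If $\ell^1,\dots,\ell^j\in\mathcal L$ are linearly independent, their Gram determinant is a positive integer. So $(v(\ell^1),\dots,v(\ell^j))$ has density at most $1$. Consider the $j$-tuples of points of $\bar B(0,B)$ that lie within distance $\lambda$ of a common line through the origin. A net of directions with mesh $\lambda/B$ shows that they form a set of volume at most
$$C(B/\lambda)^{d-1}(B\lambda^{d-1})^j=CB^{d-1+j}\lambda^{(d-1)(j-1)} .$$
By (5.1), this volume times $|\mathcal L|^j$ tends to zero.

We can therefore fix a realization satisfying (5.2) with the following property. For each line through the origin, the $\ell\in\mathcal L$ with $v(\ell)$ within $\lambda$ of that line span a subspace of dimension less than $j$. Such a subspace projects injectively on some $j-1$ coordinates. For large $K$ it thus contains at most $(4K+1)^{j-1}\le D$ points of $\mathcal L$.

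**Step II. The components are small.** We use the geodesic distance on the sphere. The cap of $\Gamma$ indexed by $\ell$ has centre $v(\ell)/|v(\ell)|$ and radius
$$\arcsin\frac{2\delta}{|v(\ell)|}\le\frac{4\delta}{|v(\ell)|}\le\frac1{50D^2}.$$
Suppose that this cap has radius at least $\omega$, and that its centre is within $50D^2\omega$ of $u$. Then
$$\operatorname{dist}(v(\ell),\mathbb Ru)\le50D^2\omega\,|v(\ell)|\le200D^2\delta=\lambda .$$
By Step I, for given $u$ and $\omega$ there are at most $D$ such caps.

Put $\omega_i=(5D)^i/(50D^2)$ for $i\in\mathbb Z$, and let $\Gamma_i$ be the union of the caps of radius at most $\omega_i$. We claim that every component of $\Gamma_i$ has diameter at most $\omega_{i+1}$. This holds for very negative $i$, since $\Gamma_i$ is then empty.

Assume the claim for $i$, and suppose that a component $E$ of $\Gamma_{i+1}$ has diameter greater than $\omega_{i+2}$. Then $E$ is not a component of $\Gamma_i$. So each component of $\Gamma_i$ inside $E$ meets a cap with radius in $(\omega_i,\omega_{i+1}]$. Every point of $E$ is therefore within $2\omega_{i+1}$ of the centre of such a cap.

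By connectedness, there is $u\in E$ whose distances to the points of $E$ cover $[0,\omega_{i+2}]$. The centres needed for these points lie within $2\omega_{i+2}=50D^2\omega_i$ of $u$, so there are at most $D$ of them. Hence $[0,\omega_{i+2}]$ is covered by $D$ intervals of length $4\omega_{i+1}$. This contradicts $\omega_{i+2}=5D\omega_{i+1}$, and proves the claim.

The components of $\Gamma=\Gamma_0$ thus have diameter at most $1/(10D)<\pi$. ∎

### 5.2 Tools used in the proofs

For a finite positive measure $\mu$ with compact support in $\mathbb R^m$, let
$$I_\sigma(\mu)=\iint|y-z|^{-\sigma}\,d\mu(y)\,d\mu(z).$$
The first two facts are in [11, Chapters 2 and 3], and the third is in [16, §4].

**(T1)** For $0<\sigma<m$, $I_\sigma(\mu)=c(m,\sigma)\int|\widehat\mu(\xi)|^2|\xi|^{\sigma-m}d\xi$, with $c(m,\sigma)>0$.

**(T2)** If $I_\sigma(\mu)<\infty$, then $\mu$ vanishes on every Borel set of Hausdorff dimension less than $\sigma$.

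**(T3)** If a real vector bundle over a compact manifold has a nowhere vanishing continuous section, then its top Stiefel–Whitney class is zero.
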